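\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\bbP}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\cI}{\mathcal I}
\newcommand{\hS}{\widehat S}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{tr}

\title{A Short Proof of Distinguishability and Recovery\\ for the Doubly Sparse Spiked Wigner Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dumitriu, Flynn and Wang gave conditions under which four algorithms detect and estimate a sparse spike in sparse Wigner noise. We give a short proof of their three main theorems, for the same algorithms. For quadratic and diagonal thresholding we bypass exact support recovery, and show only that the selected set lies between the set of large coordinates and the support. This one statement serves all priors and both regimes of support size. It also removes factors $(np)^2$ and $(np)^4$ from the conditions for small-ball priors. For identical search, one count of cuts treats bounded and growing supports together. For PCA, previously imported from a companion paper, one variance bound replaces the local law. Beyond textbook facts we use two published inequalities for matrix norms, and these only for PCA.
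\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Random Matrix Model}

A spiked Wigner matrix is the sum of a rank-one signal and symmetric noise. In the doubly sparse version of \citet{DFWbbp}, one observes
\begin{equation}\label{model}
X=\frac{\theta}{np}vv^T+\frac1{\sqrt{nq}}W\odot A,
\end{equation}
where each coordinate of $v$ is nonzero with probability $p$, and the mask $A$ keeps each entry of the Wigner matrix $W$ with probability $q$. \citet{DFW}, abbreviated DFW below, found ranges of $p$ and $q$ in which the spike can be detected and estimated. Their main results, Theorems 2--4 of that paper, concern principal component analysis (PCA), quadratic thresholding (QT), diagonal thresholding (DT) and identical search (IS).

\subsection{The Spectral Approach}

\paragraph{BBP.} A strong enough spike pulls an eigenvalue out of the bulk \citep{BBP}. The outlier is located by a quadratic form in the resolvent of the noise \citep{BGN}. When the spike has independent coordinates, that form is close to the normalized trace of the resolvent \citep{BGGM}.

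\paragraph{Doubly Sparse BBP.} DFW quote their PCA statements from \citet{DFWbbp}, where the transition is proved for $nq\gg\log n$ by means of a local law. For deterministic spikes and variance profiles, \citet{GHLZ} locate the outliers using a norm bound, an isotropic law for polynomials and Rouch\'e's theorem.

\subsection{Beyond Spectral Methods: Thresholding Algorithms}

DT is due to \citet{JL}. \citet{DKWB} interpolated between DT and exhaustive search by maximizing a quadratic form over sign vectors with $l$ nonzero entries; see also \citet{CdO}. Their recovery step for Wigner matrices needs Gaussian noise. DFW replaced it by a leave-one-out search followed by a synchronization of signs, and they introduced IS.

The analysis in DFW is divided into cases. QT takes six proofs: two for tests, two for support recovery, one for signs and one for a final spectral step. Strong recovery is always deduced from exact support recovery, so the smallest nonzero coordinate must be controlled. IS uses the Erd\H os--R\'enyi connectivity theorem for growing supports and a second argument for bounded ones. This leads to the question behind the present paper:
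\begin{center}
\textit{Which of these steps do the main theorems need?}
\end{center}

\paragraph{Our Contribution.} We prove all parts of the three theorems, using no result of DFW or of their companion paper. Three observations shorten the proof.
\begin{enumerate}
\item \emph{Strong recovery does not need the support.} It is enough that the selected set $\hS$ satisfy
\begin{equation}\label{sandwich}
\{i:|v_i|\ge\alpha\}\subseteq\hS\subseteq\operatorname{supp}(v)
\end{equation}
for a small $\alpha$. We prove \eqref{sandwich} for a fixed spike, so the prior only affects the choice of parameters. For QT, one event gives \eqref{sandwich}, the test and the signs.
\item \emph{One quantity governs IS.} On a support of size $k$, recovery fails with probability at most $11\sqrt{kq^k}$. This takes a few lines and holds for all $k$ and $q$.
\item \emph{The normalized spike resembles a row of the noise.} Both have independent centered coordinates of variance $1/n$. One variance bound, applied to both, produces the outlier. Weak recovery then follows from the gap between the outlier and the bulk. No local or isotropic law is needed.
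\end{enumerate}

\paragraph{Related Ideas.} The algorithms are those of DFW. For QT we keep their use of leave-one-out independence, as well as the union bound over sign vectors and the comparison of quadratic forms from \citet{DKWB}. Giving up the small coordinates before running PCA goes back to \citet{JL}. Counting cuts is the classical approach to the connectivity theorem of \citet{ER}. Our PCA argument combines the trace approximation mentioned above with the usual Schur complement derivation of the semicircle equation \citep{BS}. We bound the norm of the noise by truncation, as do \citet{AOTY} and \citet{GHLZ}.

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean and operator norms, $\lambda_1$ for the largest eigenvalue and $\odot$ for the entrywise product. For $T\subseteq[n]$, $v_T$ and $M_T$ are the restrictions of a vector and a matrix to $T$ and $T\times T$, padded with zeros when needed. The letters $c,C$ denote positive absolute constants. ``With high probability'' (w.h.p.) means with probability tending to one, and $a\ll b$ means $a/b\to0$. The symbols $O_P$ and $o_P$ denote bounds in probability.

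\section{Model Setup}

\subsection{The Spike}

Let $v_j=b_j\tilde v_j$, where the $b_j$ are i.i.d.\ Bernoulli$(p)$ and the $\tilde v_j$ are i.i.d. Put $S=\operatorname{supp}(v)$ and $k=|S|$.

\begin{assumption}[Priors and Their Scales]\label{priors}
One of the following holds, and $\beta$ is defined accordingly.
\begin{itemize}[nosep]
\item Rademacher: $\tilde v_j$ is uniform on $\{\pm1\}$, and $\beta=1$.
\item Lower bounded: $|\tilde v_j|\ge1/B$ almost surely, and $\beta=1/B$. This includes the Rademacher prior.
\item Small-ball: $\bbP(|\tilde v_j|\le\epsilon)\le C_s\epsilon$ for all $\epsilon>0$, and $\beta=1/(8C_s)$.
\end{itemize}
\end{assumption}

For PCA we use instead the following consequence of the sub-Gaussian spike assumption of DFW. The Rademacher prior satisfies it.

\begin{assumption}[Standardized Prior]\label{standard}
$\E\tilde v_j=0$, $\E\tilde v_j^2=1$ and $\E\tilde v_j^4=O(1)$.
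\end{assumption}

\subsection{The Noise}

The matrices $W$ and $A$ are symmetric, with independent entries on and above the diagonal, and $A_{ij}$ is Bernoulli$(q)$. PCA, QT and DT use the first assumption below. IS uses only the second.

\begin{assumption}[Sub-Gaussian Noise]
$\E W_{ij}=0$, $\E W_{ij}^2=1+\mathbf 1_{i=j}$ and $\E\exp(W_{ij}^2/K^2)\le2$.
\end{assumption}

\begin{assumption}[Continuous Noise]\label{continuous}
The law of each $W_{ij}$ has no atoms.
\end{assumption}

\subsection{The Model}

The objects $b,\tilde v,W,A$ are independent. The constants $\theta,K,B,C_s$ are fixed, while $p$ and $q$ may depend on $n$. We write \eqref{model} as $X=\mu vv^T+Y$, with $Y=0$ if $q=0$, and set
\[
\mu=\frac\theta{np},\qquad \sigma=\frac K{\sqrt{nq}},\qquad \Lambda=\frac{C_0K^2}{\theta^2\beta^4},
\]
where $C_0$ is a large absolute constant. These quantities are related by
\begin{equation}\label{snr}
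\frac{\mu^2\beta^4}{\sigma^2}=\frac{C_0\,q}{\Lambda np^2}.
\end{equation}

\subsection{The Tasks}

\paragraph{Distinguishability.} A test \emph{distinguishes} if w.h.p.\ it answers ``planted'' on input $X$ and ``null'' on input $Y$.

\paragraph{Recovery.} The overlap of an estimate $\widehat v$ is $|\ip{\widehat v}{v}|/(\|\widehat v\|\|v\|)$. Recovery is \emph{weak} if the overlap exceeds a positive constant w.h.p., \emph{strong} if it tends to one in probability, and \emph{exact} if $\widehat v=\pm v$ w.h.p.

\section{Main Results}

Each algorithm is described at the start of its own section.

\subsection{Distinguishability}

\begin{theorem}[Distinguishing with Growing Support]\label{main-dist}
Let $np\to\infty$.
\begin{enumerate}[label=\textup{(\alph*)},nosep]
\item PCA distinguishes for a standardized prior if $\theta>1$ and $nq\gg\log n$.
\item QT distinguishes for each prior of Assumption \ref{priors} if $q\ge2\Lambda p\log n$.
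\item DT distinguishes for each prior of Assumption \ref{priors} if $nq\to\infty$ and $q\ge\Lambda np^2\log(nq)$.
\item IS distinguishes for the Rademacher prior if $1-q\gg(np)^{-2}$.
\end{enumerate}
\end{theorem}

\subsection{Recovery}

\begin{theorem}[Recovery with Growing Support]\label{main-rec}
Let $np\to\infty$.
\begin{enumerate}[label=\textup{(\alph*)},nosep]
\item PCA recovers weakly for a standardized prior if $\theta>1$ and $nq\gg\log n$.
\item If $q\ge2\Lambda p\log n$, QT recovers exactly for the Rademacher prior and strongly for a lower bounded prior. If $q\gg p\log n$, it recovers strongly for a small-ball prior.
\item Let $nq\to\infty$. If $q\ge\Lambda np^2\log(nq)$, DT recovers strongly for a lower bounded prior. If $q\gg np^2\log(nq)$, it recovers strongly for a small-ball prior.
\item IS recovers exactly for the Rademacher prior if $np(1-q)-\log(np)\to\infty$.
\end{enumerate}
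\end{theorem}

\begin{theorem}[Recovery with Bounded Support]\label{main-bdd}
Let $np=\Theta(1)$, and condition on a fixed support size $k\ge1$.
\begin{enumerate}[label=\textup{(\alph*)},nosep]
\item If $q\ge2\Lambda np^2(\log n)/k$, QT recovers exactly for the Rademacher prior and strongly for a lower bounded prior.
\item DT recovers strongly for each prior of Assumption \ref{priors} if $nq\to\infty$.
\item IS recovers exactly for the Rademacher prior if $q\to0$.
\end{enumerate}
\end{theorem}

\subsection{Interpretation of Main Results: Comparing with the Original Statements}

Theorems \ref{main-dist}--\ref{main-bdd} are Theorems 2--4 of DFW, sorted by algorithm. For small-ball priors they are stronger. In Theorem \ref{main-rec}(b) and (c), DFW require $q\gg(np)^2p\log n$ and $q\gg(np)^5p\log(nq)$. In Theorem \ref{main-dist}(c) they require $q\gg np^2\log(nq)$.

In four places we read DFW's summary statements in the light of the results and proofs that they summarize.
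\begin{itemize}
\item For DT, the constant grows like $K^2$, as the thresholds in their Theorems 14 and 15 require. We also make $nq\to\infty$ explicit. When $np\to\infty$ and $\liminf nq>1$, it follows from the other condition. It cannot simply be dropped. At $nq=1$ that condition is vacuous. If $np$ and $nq$ are both of constant order, then with probability bounded away from zero a Gaussian diagonal entry outside $S$ exceeds the whole signal.
\item For PCA the prior is standardized, as in their Theorem 2 and in the result quoted from \citet{DFWbbp}.
\item For IS, their parameter $\tau_6$ tends to infinity, as in their Theorem 21. We need no upper bound on it.
\item At $l=1$, their pseudocode for QT recovery calls an algorithm of \citet{DKWB}. Their proof treats the leave-one-out search when $k\ge2$ and DT when $k=1$. We follow the proof.
\end{itemize}

\section{Spike Support Regimes}

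Let $\cI_l$ be the set of vectors in $\{0,\pm1\}^n$ with exactly $l$ nonzero entries. Call $v$ \emph{$l$-spread} if for each $i$ there is a $w\in\cI_l$ with $w_i=0$ and $\ip wv\ge\beta l$.

\begin{lemma}\label{spike}
A lower bounded spike is $l$-spread for all $1\le l\le k-1$. If $np\to\infty$, the same holds w.h.p.\ for a small-ball spike, and $k/(np)\to1$ in probability. For each prior of Assumption \ref{priors}, in the settings of Theorems \ref{main-rec} and \ref{main-bdd}, both $k/(np)$ and $np/\|v\|^2$ are $O_P(1)$.
\end{lemma}

\begin{proof}
Let $w$ carry the signs of the $l$ coordinates of largest modulus other than $i$. This proves the first claim. Now let $np\to\infty$. Chebyshev's inequality gives $k/(np)\to1$. For a small-ball prior, $\bbP(|v_j|>2\beta)\ge3p/4$, so likewise w.h.p.\ at least $k/2+1$ coordinates exceed $2\beta$ in modulus. Then $w$ meets at least $l/2$ of them, and $\ip wv\ge\beta l$. For each prior we also get $\|v\|^2\ge\beta^2k$ w.h.p., which gives the last claim. If instead $k$ is fixed and $np=\Theta(1)$, the last claim follows from $1/|\tilde v_j|=O_P(1)$ for a single $j\in S$.
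\end{proof}

\section{Quadratic Thresholding}

\subsection{Main Results}

QT takes an integer $l\ge1$ and a threshold $t$, and runs in time $n^{O(l)}$.
\begin{itemize}
\item \emph{Test.} Answer ``planted'' if $\max_{w\in\cI_l}w^TXw\ge\mu\beta^2l^2/2$.
\item \emph{Selection.} For each $i$, let $w^{(i)}$ maximize $w^TXw$ over $\{w\in\cI_l:w_i=0\}$, breaking ties in a fixed order. Put $z_i=(Xw^{(i)})_i$ and $\hS=\{i:|z_i|\ge t\}$.
\item \emph{Signs, for exact recovery.} Pick $j\in\hS$. Put $\widehat v_i=\sgn(z_i)\sgn(w^{(i)T}Xw^{(j)})$ on $\hS$ and $\widehat v_i=0$ elsewhere.
\item \emph{Spectral step, for strong recovery.} Return a top unit eigenvector $u$ of $X_{\hS}$, or $u=0$ if $\hS$ is empty.
\end{itemize}

\begin{theorem}[Quadratic Thresholding for a Fixed Spike]\label{qt}
Fix an $l$-spread vector $v$. Let $0<\alpha\le\beta$ and $t=\mu\alpha\beta l/3$. With probability at least $1-10n^2\exp(-cl\mu^2\alpha^2\beta^2/\sigma^2)$, the test is correct on both $X$ and $Y$, the inclusions \eqref{sandwich} hold, and $\widehat v=\pm\sgn(v_{\hS})$.
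\end{theorem}

The next lemma applies to any random set $\hS$, so it also serves DT.

\begin{lemma}[Spectral Step]\label{refine}
For each prior of Assumption \ref{priors}, in the setting of Theorem \ref{main-rec} or \ref{main-bdd}, suppose that $p/q\to0$. Suppose also that $\hS=S$ w.h.p., or that \eqref{sandwich} holds w.h.p.\ with $\alpha\to0$. Then $u$ recovers $v$ strongly.
\end{lemma}

\subsection{Quadratic Form Control}

Both proofs use two elementary inequalities. For fixed $w,w'$, the form $w^TYw'$ is a linear combination of the independent centered variables $Y_{ij}$, $i\le j$, which satisfy $\E\exp(Y_{ij}^2/\sigma^2)\le2$. The squares of the coefficients sum to at most $2\|w\|^2\|w'\|^2$. Hoeffding's inequality \citep[Theorem 2.6.3]{V} therefore gives
\begin{equation}\label{hoeffding}
\bbP(|w^TYw'|\ge s)\le2\exp\Big(-\frac{cs^2}{\sigma^2\|w\|^2\|w'\|^2}\Big).
\end{equation}
Next, let $w^*$ maximize $w^TXw=\mu\ip wv^2+w^TYw$ over a set on which $|w^TYw|\le\delta$. Then every $w$ in that set satisfies
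\begin{equation}\label{basic}
\mu\ip{w^*}v^2\ge\mu\ip wv^2-2\delta.
\end{equation}

\subsection{Distinguishability, Selection and Sign Proof}

\begin{proof}[Proof of Theorem \ref{qt}]
Put $\eta=\mu\alpha\beta/4\le\mu\beta^2/4$, and consider the event
\begin{equation}\label{event}
|w^TYw'|\le\eta l^2\quad\text{for all }w,w'\in\cI_l,\qquad |(Yw^{(i)})_i|\le\eta l\quad\text{for all }i.
\end{equation}
Let $\pi=\exp(-cl\eta^2/\sigma^2)$. By \eqref{hoeffding}, each of the at most $(2n)^{2l}$ inequalities of the first kind fails with probability at most $2\pi^l$. The vector $w^{(i)}$ is independent of row $i$ of $Y$. So \eqref{hoeffding} applies conditionally on $w^{(i)}$, and each inequality of the second kind fails with probability at most $2\pi$. We may assume $4n^2\pi\le1$, and then the total is at most $2(4n^2\pi)^l+2n\pi\le10n^2\pi$. The rest of the proof is deterministic.

On \eqref{event}, the test statistic is at most $\mu\beta^2l^2/4$ for $Y$ and at least $3\mu\beta^2l^2/4$ for $X$. So the test is correct.

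Let $m_i=\ip{w^{(i)}}v$. Since $v$ is $l$-spread, \eqref{basic} and \eqref{event} give, for all $i$ and $j$,
\[
m_i^2\ge\frac{\beta^2l^2}2,\qquad |z_i-\mu m_iv_i|\le\eta l<t,\qquad |w^{(i)T}Xw^{(j)}-\mu m_im_j|\le\eta l^2<\mu|m_im_j|.
\]
If $v_i=0$, then $|z_i|<t$. If $|v_i|\ge\alpha$, then $|z_i|\ge(2^{-1/2}-1/4)\mu\alpha\beta l>t$. This is \eqref{sandwich}. For $i\in\hS$, the last two estimates show that $\widehat v_i=\sgn(m_iv_i)\sgn(m_im_j)=\sgn(m_j)\sgn(v_i)$.
\end{proof}

\subsection{Strong Recovery Proof}

\begin{proof}[Proof of Lemma \ref{refine}]
Condition on $v$. The unit sphere of $\mathbb R^S$ has a $1/4$-net of at most $9^k$ points, and $\|Y_S\|$ is at most twice the maximum of $|w^TYw|$ over this net. By \eqref{hoeffding}, $\bbP(\|Y_S\|\ge2s\sigma\sqrt k)\le2\cdot9^ke^{-cs^2k}$. Hence $\|Y_S\|=O_P(\sigma\sqrt k)=O_P(\sqrt{p/q})$.

If $\hS\subseteq S$, then $\|Y_{\hS}\|\le\|Y_S\|$, however $\hS$ depends on $Y$. Apply \eqref{basic} to the unit vectors supported in $\hS$, with $w=v_{\hS}/\|v_{\hS}\|$. This gives $\ip uv^2\ge\|v_{\hS}\|^2-2\|Y_S\|/\mu$, which also holds if $\hS$ is empty. Thus
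\[
1-\frac{\ip uv^2}{\|v\|^2}\le\frac{\|v_{S\setminus\hS}\|^2}{\|v\|^2}+\frac{2np}{\theta\|v\|^2}\|Y_S\|.
\]
The first term is zero if $\hS=S$, and at most $k\alpha^2/\|v\|^2$ under \eqref{sandwich}. By Lemma \ref{spike}, both terms are $o_P(1)$.
\end{proof}

\subsection{Interpretation of Sparsity Conditions}

\begin{proof}[Proof of Theorems \ref{main-dist}(b), \ref{main-rec}(b) and \ref{main-bdd}(a)]
Put $\alpha=\gamma\beta$. For recovery with a small-ball prior, let $\gamma\to0$ so slowly that $q\ge2\Lambda\gamma^{-2}p\log n$. In all other cases let $\gamma=1$. Take any integer $l$ with
\begin{equation}\label{window}
\frac{\Lambda}{\gamma^2}\cdot\frac{np^2\log n}q\le l\le k-1.
\end{equation}
If $np\to\infty$, the left end is at most $np/2$, so w.h.p.\ its ceiling is such an integer. In Theorem \ref{main-bdd} with $k\ge2$, the left end is at most $k/2$, so $l=k-1$ will do.

Condition on $v$, which is $l$-spread w.h.p.\ by Lemma \ref{spike}. By \eqref{snr} and \eqref{window}, Theorem \ref{qt} fails with probability at most $10/n$ once $C_0$ is large. So the test distinguishes. For a lower bounded prior, \eqref{sandwich} says that $\hS=S$, and for the Rademacher prior $\widehat v=\pm v$. Since $p/q=O(1/\log n)$, Lemma \ref{refine} gives all the claims of strong recovery.

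If $k=1$, QT is DT and the hypothesis forces $nq\to\infty$. Section \ref{sec:dt} then gives $\hS=S$ w.h.p., which determines $v$ up to a scalar.
\end{proof}

\begin{remark}
The window \eqref{window} retains DFW's tradeoff between sparsity and running time. The test needs only one $w\in\cI_l$ with $\ip wv\ge\beta l$, so it also allows $l=k$. The exponent in Theorem \ref{qt} is linear in $l$, as in the row estimate of DFW's proof. The $l^2$ displayed in their Theorem 10 is not attainable for growing $l$: with $q=1$ and Gaussian noise, $z_i$ has law $N(0,l/n)$ for each $i\notin S$.
\end{remark}

\section{Diagonal Thresholding}\label{sec:dt}

DT selects $\hS=\{i:|X_{ii}|\ge t\}$. Its test answers ``planted'' if $\hS$ is nonempty, and its estimate is given by the spectral step.

\begin{proof}[Proof of Theorems \ref{main-dist}(c), \ref{main-rec}(c) and \ref{main-bdd}(b)]
Put $\alpha=\gamma\beta$ and $t=\mu\alpha^2/2$. As before, let $\gamma\to0$ slowly for recovery with a small-ball prior, and let $\gamma=1$ otherwise. In each case the hypotheses allow
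\begin{equation}\label{dtcond}
q\ge\Lambda\gamma^{-4}np^2\log(nq)
\end{equation}
for large $n$. In Theorem \ref{main-bdd} this is because $nq/\log(nq)\to\infty$. By \eqref{snr}, $t^2/\sigma^2\ge2\log(nq)$ if $C_0\ge8$. Therefore
\[
\bbP\big(\max_i|Y_{ii}|\ge t\big)\le2nq\,e^{-t^2/\sigma^2}\le\frac2{nq}\to0.
\]
Outside this event, nothing is selected on input $Y$, and $X_{ii}=\mu v_i^2+Y_{ii}$ gives \eqref{sandwich} on input $X$. If $np\to\infty$, then w.h.p.\ some $|v_i|\ge\beta$ by Lemma \ref{spike}, so the test distinguishes. For a lower bounded prior, \eqref{sandwich} says that $\hS=S$. Finally, \eqref{dtcond} implies $p/q\to0$, so Lemma \ref{refine} applies.
\end{proof}

\begin{remark}
For a small-ball prior, some nonzero coordinate has modulus below $\alpha$ with probability at most $C_s\alpha np$. Taking $\gamma\ll1/(np)$ in \eqref{window} or \eqref{dtcond} therefore gives exact support recovery, as in Theorems 9 and 15 of DFW. This choice accounts for their extra factors $(np)^2$ and $(np)^4$.
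\end{remark}

\section{Identical Search}

Let the prior be Rademacher. Call a pair $\{i,j\}$, possibly with $i=j$, \emph{visible} if $|X_{ij}|=\mu$. By Assumption \ref{continuous}, almost surely the visible pairs are exactly those in $S$ with $A_{ij}=0$. On them, $X_{ij}=\mu v_iv_j$.

\subsection{Distinguishability}

The test answers ``planted'' if there is a visible pair. When $\mu$ is unknown, it looks instead for two disjoint pairs whose entries have the same nonzero modulus.

\begin{proof}[Proof of Theorem \ref{main-dist}(d)]
On input $Y$, both tests almost surely answer ``null''. On input $X$, take two disjoint subsets of $S$ of size $\lfloor k/2\rfloor$. Each contains a visible pair of distinct indices, except with probability
\[
q^{\binom{\lfloor k/2\rfloor}2}\le\exp\Big(-(1-q)\binom{\lfloor k/2\rfloor}2\Big).
\]
This tends to zero, since $k\ge np/2$ w.h.p.
\end{proof}

\subsection{Recovery}

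IS assigns the value $1$ to an endpoint of some visible pair. It then explores along visible pairs with the rule $\widehat v_j=\widehat v_i\sgn(X_{ij})$. Coordinates that are never reached are set to zero.

\begin{theorem}[Exact Recovery by Identical Search]\label{is}
For all $k$ and $q$, we have $\bbP(\widehat v\ne\pm v\mid v)\le11\sqrt{kq^k}$.
\end{theorem}

\begin{proof}
The failure probability is $0$ if $k=0$ and $q$ if $k=1$. Let $k\ge2$ and $\rho=kq^k$. We may assume $11\sqrt\rho\le1$. IS succeeds if the visible pairs connect $S$. Otherwise, some set of $m\le k/2$ indices has no visible pair to the rest of $S$. For a given set this has probability $q^{m(k-m)}$.

Bernoulli's inequality gives $k^{m/k}\le1+(k-1)m/k\le2m$. Hence
\[
q^{k-m}=(\rho/k)^{1-m/k}\le\sqrt\rho\cdot\frac{2m}k.
\]
Since $\binom km\le(ek/m)^m$ and $2e\sqrt\rho\le1/2$, the failure probability is at most
\[
\sum_{1\le m\le k/2}\binom kmq^{m(k-m)}\le\sum_{m\ge1}(2e\sqrt\rho)^m\le4e\sqrt\rho\le11\sqrt\rho.\qedhere
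\]
\end{proof}

\begin{proof}[Proof of Theorems \ref{main-rec}(d) and \ref{main-bdd}(c)]
For fixed $k$ and $q\to0$, apply Theorem \ref{is}. For Theorem \ref{main-rec}(d), average its bound over the binomial variable $k$, using Jensen's inequality and
\[
\E[kq^k]=npq\,(1-p(1-q))^{n-1}\le\exp\big(1+\log(np)-np(1-q)\big)\to0.\qedhere
\]
\end{proof}

\section{Principal Component Analysis}

\subsection{Main Result}

PCA tests by thresholding $\lambda_1(X)$, and estimates $v$ by a top unit eigenvector $u$ of $X$. The following theorem gives Theorems \ref{main-dist}(a) and \ref{main-rec}(a).

\begin{theorem}[Separation of the Top Eigenvalue]\label{pca}
Let the prior be standardized, and let $\theta>1$, $np\to\infty$ and $nq\gg\log n$. For each fixed $z\in(2,\theta+1/\theta)$, w.h.p.\ $\lambda_1(Y)<z<\lambda_1(X)$. Moreover, $\ip uv^2/\|v\|^2\ge(1-1/\theta)^2-o_P(1)$.
\end{theorem}

\begin{remark}
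\citet{DFWbbp} also identify the limit $1-\theta^{-2}$ of the squared overlap. That limit is not part of DFW's main theorems, and we do not reprove it.
\end{remark}

\subsection{Norm Control for Sparse Noise}

We use two published inequalities. In both, $H$ is a symmetric $n\times n$ matrix whose entries on and above the diagonal are independent and centered.
\begin{enumerate}[label=(N\arabic*)]
\item If $|H_{ij}|\le M$ and $\sum_j\E H_{ij}^2\le\nu^2$ for all $i$, then $(\E\|H\|^{2r})^{1/(2r)}\le n^{1/r}(2\nu+CM\sqrt r)$ for all integers $r\ge1$ \citep[Theorem 1.5]{LvHY}.
\item Let $H_{ij}=a_{ij}\xi_{ij}$, where $(a_{ij})$ is a fixed zero-one matrix with row sums at most $\Delta$, and $\bbP(|\xi_{ij}|>s)\le e^{-s^2/K^2}$ for all $s\ge0$. Then $\E\|H\|\le CK(\sqrt\Delta+\sqrt{\log n})$ \citep[Corollary 3.3]{BvH}.
\end{enumerate}

\begin{lemma}\label{edge}
If $nq\gg\log n$, then $\|Y\|\le2+o_P(1)$.
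\end{lemma}

\begin{proof}
Choose $L\to\infty$ and integers $r\gg\log n$ with $L^2r\ll nq$. Let $W'$ be $W$ with its entries clipped to $[-L,L]$, and let $W''=W-W'$. Then $Y=Y'+Y''$, where $Y'$ and $Y''$ are $W'\odot A/\sqrt{nq}$ and $W''\odot A/\sqrt{nq}$ minus their means. Apply (N1) with $\nu^2=1+1/n$ and $M=2L/\sqrt{nq}$. With Markov's inequality, it gives $\|Y'\|\le2+o_P(1)$.

Put $\delta=2e^{-L^2/K^2}\to0$. For $s\ge0$ we have $\bbP(|W''_{ij}|>s)=\bbP(|W_{ij}|>L+s)\le\delta e^{-s^2/K^2}$. So $W''_{ij}$ has the law of a Bernoulli$(\delta)$ variable times an independent $\xi_{ij}$ with the tail bound in (N2). Thus $W''\odot A$ has the law of $(\xi_{ij})$ under a Bernoulli$(\delta q)$ mask. The largest row sum $\Delta$ of this mask satisfies $\E\Delta\le\log\E e^\Delta\le\log n+2\delta nq$. By symmetrization, we may replace centering by independent random signs at the cost of a factor $2$ in the expected norm. Then (N2), applied conditionally on the mask, gives
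\[
\E\|Y''\|\le CK\Big(\sqrt\delta+\sqrt{\frac{\log n}{nq}}\Big)\to0.\qedhere
\]
\end{proof}

\subsection{Distinguishability and Weak Recovery Proof}

Let $\xi$ have at most $n$ coordinates, independent and centered, each of variance $1/n$. For a fixed symmetric matrix $M$, expanding the square gives
\begin{equation}\label{variance}
\E\Big(\xi^TM\xi-\frac{\tr M}n\Big)^2=\sum_jM_{jj}^2\operatorname{Var}(\xi_j^2)+\frac2{n^2}\sum_{i\ne j}M_{ij}^2\le\|M\|^2\Big(\sum_j\E\xi_j^4+\frac2n\Big).
\end{equation}
This applies to $x=v/\sqrt{np}$, whose fourth moments sum to $O(1/(np))$. It also applies to $y_i$, the $i$th row of $Y$ without its diagonal entry, whose fourth moments sum to $O(1/(nq))$.

\begin{proof}[Proof of Theorem \ref{pca}]
Write $z=s+1/s$ with $1<s<\theta$, and fix $z'\in(2,z)$. By Lemma \ref{edge}, the event $\Omega=\{\lambda_1(Y)\le z'\}$ holds w.h.p.

The function $f(\lambda)=1/(z-\min\{\lambda,z'\})$ is nondecreasing, with values in $(0,D]$ for $D=1/(z-z')$. Let $Y^{(i)}$ be $Y$ with row and column $i$ deleted, and put
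\[
G=f(Y),\qquad G^{(i)}=f(Y^{(i)}),\qquad g=\frac{\tr G}n,\qquad \epsilon_i=Y_{ii}+y_i^TG^{(i)}y_i-g.
\]
Interlacing gives $|\tr G-\tr G^{(i)}|\le D$. The matrix $G^{(i)}$ is independent of $y_i$, and $\E Y_{ii}^2=2/n$. So \eqref{variance} yields $\max_i\E|\epsilon_i|\to0$.

On $\Omega$ we have $G=(z-Y)^{-1}$ and $G^{(i)}=(z-Y^{(i)})^{-1}$, and the Schur complement formula reads $G_{ii}(z-g-\epsilon_i)=1$. Averaging over $i$ and using $|G_{ii}|\le D$, we obtain
\[
(g-s)(g-1/s)=1-g(z-g)=o_P(1).
\]
Hence $g\ge1/s-o_P(1)$. Since $x$ is independent of $G$, \eqref{variance} also gives $h:=x^TGx=g+o_P(1)$. So $h>1/\theta$ w.h.p. On $\Omega$ we have $X-z=\theta xx^T-G^{-1}$, and therefore w.h.p.
\[
(Gx)^T(X-z)(Gx)=\theta h^2-h>0.
\]
This proves $\lambda_1(X)>z$. Finally, w.h.p.
\[
\theta\ip ux^2=\lambda_1(X)-u^TYu\ge z-z',
\]
and $\|x\|^2=1+o_P(1)$ by \eqref{variance}. The difference $z-z'$ can be taken arbitrarily close to $\theta+1/\theta-2=\theta(1-1/\theta)^2$, which gives the bound on the overlap.
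\end{proof}

\begin{thebibliography}{99}

\bibitem[Altschuler et~al.(2024)]{AOTY}
D.~J. Altschuler, P.~Oliveira Santos, K.~Tikhomirov, and P.~Youssef.
On spectral outliers of inhomogeneous symmetric random matrices. arXiv:2401.07852, 2024.

\bibitem[Bai and Silverstein(2010)]{BS}
Z.~Bai and J.~W. Silverstein.
\emph{Spectral Analysis of Large Dimensional Random Matrices}. Springer, second edition, 2010.

\bibitem[Baik et~al.(2005)]{BBP}
J.~Baik, G.~Ben Arous, and S.~P\'ech\'e.
Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. \emph{Ann. Probab.}, 33:1643--1697, 2005.

\bibitem[Bandeira and van Handel(2016)]{BvH}
A.~S. Bandeira and R.~van Handel.
Sharp nonasymptotic bounds on the norm of random matrices with independent entries. \emph{Ann. Probab.}, 44:2479--2506, 2016.

\bibitem[Benaych-Georges et~al.(2011)]{BGGM}
F.~Benaych-Georges, A.~Guionnet, and M.~Ma\"ida.
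Fluctuations of the extreme eigenvalues of finite rank deformations of random matrices. \emph{Electron. J. Probab.}, 16:1621--1662, 2011.

\bibitem[Benaych-Georges and Nadakuditi(2011)]{BGN}
F.~Benaych-Georges and R.~R. Nadakuditi.
The eigenvalues and eigenvectors of finite, low rank perturbations of large random matrices. \emph{Adv. Math.}, 227:494--521, 2011.

\bibitem[Choo and d'Orsi(2021)]{CdO}
D.~Choo and T.~d'Orsi.
The complexity of sparse tensor PCA. arXiv:2106.06308, 2021.

\bibitem[Ding et~al.(2019)]{DKWB}
Y.~Ding, D.~Kunisky, A.~S. Wein, and A.~S. Bandeira.
Subexponential-time algorithms for sparse PCA. arXiv:1907.11635, 2019.

\bibitem[Dumitriu et~al.(2026a)]{DFWbbp}
I.~Dumitriu, JD~Flynn, and Z.~Wang.
BBP phase transition for a doubly sparse deformed model. arXiv:2603.04832, 2026.

\bibitem[Dumitriu et~al.(2026b)]{DFW}
I.~Dumitriu, JD~Flynn, and Z.~Wang.
Distinguishability and recovery for a doubly sparse spiked Wigner model. arXiv:2610.23033, 2026.

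\bibitem[Erd\H{o}s and R\'enyi(1959)]{ER}
P.~Erd\H{o}s and A.~R\'enyi.
On random graphs I. \emph{Publ. Math. Debrecen}, 6:290--297, 1959.

\bibitem[Geng et~al.(2026)]{GHLZ}
R.~Geng, Z.~He, D.-Z. Liu, and G.~Zou.
BBP transition for deformed inhomogeneous random matrices. arXiv:2610.24796, 2026.

\bibitem[Johnstone and Lu(2009)]{JL}
I.~M. Johnstone and A.~Y. Lu.
On consistency and sparsity for principal components analysis in high dimensions. \emph{J. Amer. Statist. Assoc.}, 104:682--693, 2009.

\bibitem[Lata{\l}a et~al.(2018)]{LvHY}
R.~Lata{\l}a, R.~van Handel, and P.~Youssef.
The dimension-free structure of nonhomogeneous random matrices. \emph{Invent. Math.}, 214:1031--1080, 2018. Numbering as in arXiv:1711.00807.

\bibitem[Vershynin(2018)]{V}
R.~Vershynin.
\emph{High-Dimensional Probability}. Cambridge University Press, first edition, 2018.

\end{thebibliography}

\end{document}
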